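\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1:}}

\begin{document}

\title{The price of unknown rates: optimal detection of generalized change-points in high-dimensional exponential and oscillatory data sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $d$ data sequences of length $T$ change level together, the change can be detected once its total energy is of order $\sqrt{d\log T}$. Aggregation methods built for this problem have been suggested for general structures, such as piecewise-exponential signals. We determine the minimax detection boundary for such signals, at every sparsity and with an unknown number of change-points, and find that the square-root law fails. If each component follows a linear recurrence with $p$ unknown coefficients and the minimum spacing is fixed, a dense change requires energy of order $d^{1-1/(2p+2)}(\log T)^{1/(2p+2)}$. For a single exponential the power of $d$ is $3/4$. It falls to $2/3$ for positive signals, and to $1/2$ if they are also continuous. For sinusoids of unknown frequencies we obtain the boundary up to absolute constants, and the penalty grows with the spacing. An isolation algorithm with new, exactly unbiased contrasts attains all these boundaries without knowing the sparsity. Monotone aggregation of the usual likelihood-ratio contrasts, on the other hand, can miss changes of energy $d/\log d$.
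\end{abstract}

\noindent\textbf{Keywords:} Change-point detection; high-dimensional setting; piecewise-exponential structure; linear recurrence; minimax rate.

\section{Introduction}
\label{sec:intro}

Epidemic curves in different regions, decay curves from different sensors and oscillations in different recording channels have two features in common. Each sequence has parameters of its own, and an outside event may disturb many sequences at the same moment. A disturbance too small to be seen in any one sequence may still be found by pooling them. The gain from pooling is well understood for changes in level. This paper determines it for sequences that grow, decay or oscillate at unknown rates.

We consider the offline problem in the model
\begin{equation}\label{eq:model}
X_{t,j}=f_{t,j}+\epsilon_{t,j},\qquad t=1,\ldots,T,\quad j=1,\ldots,d,
\end{equation}
where $T\ge3$ and the $\epsilon_{t,j}$ are independent standard Gaussian variables. Unknown change-points $r_1<\cdots<r_N$ cut the time axis into segments. On each segment, every component of the deterministic signal $f$ has a prescribed form, for example $ax^t$, with parameters that depend on both the component and the segment. The aim is to estimate $N$ and the $r_k$. Throughout, $\lambda=\log T$.

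For one sequence, changes in general features can be found by first isolating them in subintervals and then maximising a contrast function, as in \citet{NOT} and \citet{ID}. Changes in a linear recurrence are traditionally monitored through Hankel matrices; see \citet{MZ} and, for a multivariate version, \citet{AAS}. Tests for oscillations of unknown frequencies in one sequence are studied by \citet{JN}.

In high dimension, the sharp theory concerns changes in the mean. Following \citet{EH} and \citet{LGS}, \citet{PCV} showed that a change in $s$ components is detectable when its energy is of order $s\log(1+\sqrt{d\lambda}/s)+\lambda$, and not below this order when the spacing is at most $\sqrt T$. A recent sparsity-adaptive method is that of \citet{MWF}. For multivariate changes in slope, \citet{DDM} prove consistency of penalised likelihood and \citet{ND} study exact computation. Our starting point is the Multivariate Isolate-Detect (MID) algorithm of \citet{MID}, which aggregates componentwise contrasts by a mean-dominant norm \citep{Carlstein}. Its authors prove consistency under the $L_\infty$ norm for piecewise-constant and continuous piecewise-linear signals, their Scenarios (S1) and (S2). They use the $L_2$ norm for dense changes. Their stated target is frequent, small changes of a general kind, and they name piecewise-exponential signals as a further application.

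In (S1) and (S2) the signals without a change form a linear space, so a projection removes the unknown parameters. Exponentials of unknown rate form a curved set. The $d$ rates are then incidental parameters in the sense of \citet{NS}, and they alter the difficulty of the problem. We show that the boundary takes the form
\begin{equation}\label{eq:psi}
\psi_\kappa(s,d)=s\log\left\{1+\left(\frac{\sqrt{d\lambda}}{s}\right)^{2/\kappa}\right\}+\lambda ,
\end{equation}
where the integer $\kappa$ depends on the structure. The known rate is $\psi_2$. Table~\ref{tab} lists our results. To our knowledge, these are the first minimax boundaries for high-dimensional change-point detection with component-specific nonlinear trends.

\begin{table}[ht]
\centering
\caption{Detection boundaries when the change-points are at least $2n$ apart. The third column gives the order for $s=d$ and large $d$.}
\label{tab}
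\begin{tabular}{llll}
Form of each piece & Boundary & Dense change & Range of $n$\\
\hline
Polynomial plus $p$ exponentials & $\psi_{2p+2}(s,d)$ & $d^{1-1/(2p+2)}\lambda^{1/(2p+2)}$ & fixed\\
Positive exponential & $\psi_3(s,d)$ & $d^{2/3}\lambda^{1/3}$ & fixed\\
The same, joined continuously & $\psi_2(s,d)$ & $d^{1/2}\lambda^{1/2}$ & $3\le n\le\sqrt T$\\
Sinusoid & $\psi_4(s,nd)$ & $d^{3/4}(n\lambda)^{1/4}$ & $32\le n\le\sqrt T$
\end{tabular}
\end{table}

Both halves of the theory rest on polynomials that vanish when there is no change and are non-negative when there is one. From such polynomials we build bounded contrasts whose null mean is exactly zero, whatever the unknown amplitudes and rates. Conversely, we prove that all such polynomials of degree below $\kappa$ are blind to a level shift (Lemma~\ref{lem:alg}), and this gives the lower bounds for exponentials.

Several tools are borrowed. Unbiased estimation through imaginary noise is due to \citet{Stefanski}, and the splitting of a Gaussian observation appears in \citet{Nem}. The use of a range of thresholds to adapt to sparsity follows \citet{CCT}, \citet{LGS} and \citet{PCV}. Lower bounds by moment matching go back to \citet{LNS}, and we use them in the tensor form familiar from \citet{BNR}. That a nonlinear null hypothesis can slow down testing was shown for convex sets by \citet{BCG}.

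Section~\ref{sec:main} presents the method and the main theorems. Section~\ref{sec:prac} shows why aggregating the usual contrasts is not enough and discusses the parameters. Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Methodology and Theory}
\label{sec:main}

\subsection{Methodology}
\label{sec:method}

We begin with an example. Three consecutive values of an exponential satisfy $f_1f_3=f_2^2$, whatever its rate. The statistic
\[
(X_1^2-1)(X_3^2-1)-2X_1X_3(X_2^2-1)+X_2^4-6X_2^2+3
\]
has mean $(f_1f_3-f_2^2)^2$, so it can be summed over $d$ components without accumulating bias. If the signals and their changes have a small size $a$, the sum has mean of order $da^4$ and standard deviation of order $\sqrt d$. Detection therefore starts at total energy $da^2\asymp d^{3/4}$. This statistic has heavy tails, and its variance grows with the unknown amplitude. The construction below removes both defects.

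A \emph{structure} is a family of sets $\cF_m\subset\R^m$, $m\ge1$, whose elements we call \emph{pieces}. Fix a half-width $n$. For a candidate $b\in\{n,\ldots,T-n\}$, consider the window $\{b-n+1,\ldots,b+n\}$. A linear map with orthonormal rows turns the data in this window into independent vectors
\[
V_j\sim N(v_j,I_m),\qquad j=1,\ldots,d'.
\]
In the simplest case, $V_j$ is the $j$th component itself and $d'=d$. We also choose a matrix $H(v)$ with $p+1$ columns that depends linearly on $v\in\R^m$. It is always scaled by a constant so that $\|H(v)\|_{\rm op}\le\|v\|$. Put
\[
D(v)=\min_{\|w\|=1}\|H(v)w\|,\qquad \cM=\{v:D(v)=0\}.
\]
The function $D$ is homogeneous and $1$-Lipschitz. The choices, given for each scenario in Section~\ref{sec:theory}, ensure that every $v_j$ lies in $\cM$ when the window is inside a segment. Let $\cK\supset\cM$ be a cone, that is, a set closed under positive scaling, which contains every $v_j$ when $b$ is the only change-point in the window.

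A \emph{certificate of order $\kappa$} is a family of real polynomials $P_y$ on $\R^m$, continuous in $y\in\R^m$, such that for some constant $\Gamma$:
\begin{itemize}
\item[(C1)] $P_y$ has degree at most $\Gamma$, and $|P_y(v)|\le\Gamma$ for $\|v-y\|\le1$;
\item[(C2)] $P_y=0$ on $\cM$ and $P_y\ge0$ on $\cK$;
\item[(C3)] $P_y(v)\ge\Gamma^{-1}\min\{D(v),1\}^\kappa$ for $v\in\cK$ with $\|v-y\|\le1$.
\end{itemize}
By Lemma~\ref{lem:det}, a certificate of order $2p+2$, with $\cK=\R^m$, is always given by
\begin{equation}\label{eq:det}
P^{\det}_y(v)=\frac{\det\{H(v)^\top H(v)\}}{\det\{I+H(y)^\top H(y)\}} .
\end{equation}

Given a certificate, and with $G\sim N(0,I_m)$ and ${\rm i}^2=-1$, define the real function
\[
u(y,y')=c_0\,e^{-\|y'-y\|^2/4}\;\E\,P_y(2y'-y+2{\rm i}G).
\]
By (C1), the expectation is a polynomial in $y'-y$ whose coefficients are bounded uniformly in $y$. We can therefore choose $c_0=c_0(m,\Gamma)>0$ so that $|u|\le1$. Draw independent $W_j,W_j'\sim N(0,I_m)$, and set $V_j'=V_j+W_j$ and $V_j''=V_j-W_j$. With $\tau_l^2=32(m+2)l$, our contrasts are
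\[
U_j^{(0)}=u(V_j',V_j''),\qquad
U_j^{(l)}=\mathbf 1\{D(V_j')\ge\tau_l\}\,
u\left(\frac{V_j'}{\tau_l},\ \frac{V_j''}{\tau_l}+\sqrt{2-2\tau_l^{-2}}\,W_j'\right),\quad l\ge1 .
\]
Larger values of $l$ target sparser changes. Let $l^*=\max\{0,\lfloor\frac12\log(d'/\lambda)\rfloor\}$ and $\tau_*=\tau_{l^*+1}$. The candidate $b$ is \emph{flagged} if
\begin{equation}\label{eq:test}
\sum_jU_j^{(l)}>9e^{-l/2}\sqrt{d'\lambda}\ \text{ for some }0\le l\le l^*,
\qquad\text{or}\qquad
\sum_j\{D(V_j)^2-\tau_*^2\}_+>16\lambda .
\end{equation}

The algorithm, which we call Unbiased Isolate-Detect (UID), examines $b=n,n+1,\ldots$ in turn. When $b$ is flagged, it records $b$ as an estimated change-point and resumes from $b+2n$. As in \citet{ID}, the search thus restarts where the detecting interval ends. We write $\hat r_1<\cdots<\hat r_{\hat N}$ for the output.

\subsection{Theory}
\label{sec:theory}

Let $r_0=0$, $r_{N+1}=T$ and $\delta_T=\min_k(r_k-r_{k-1})$. Every component of $f$ is a piece on each segment $(r_{k-1},r_k]$. The \emph{energy} of the $k$th change in component $j$, and the largest energy carried by $s$ components, are
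\[
E_{k,j}=\dist^2\big((f_{t,j})_{r_k-n<t\le r_k+n},\ \cF_{2n}\big),\qquad
\cE_k(s)=\max_{|S|=s}\sum_{j\in S}E_{k,j}.
\]
If at most $s$ components change, then $\cE_k(s)$ is the total energy. A change of size $\Delta$ has energy of order $n\Delta^2$ in (S1) and $n^3\Delta^2$ in (S2). For $n\asymp\delta_T$, these are the quantities that appear in the assumptions of \citet{MID}.

For a function $\psi$ and a constant $C$, our assumption is the following.
\begin{itemize}
\item[(A)] $\delta_T\ge2n$, and for every $k$ there is an $s_k\in\{1,\ldots,d\}$ with $\cE_k(s_k)\ge C\psi(s_k)$.
\end{itemize}
The $s_k$ are unknown and may differ, and no bound is placed on the amplitudes. The conclusion that we seek is
\begin{equation}\label{eq:upper}
\Prob\left(\hat N=N,\ \max_k|\hat r_k-r_k|<n\right)\ge1-\frac{3}{T^2}.
\end{equation}
For the converse, let $\Theta(s,\rho)$ be the class of signals with $\delta_T\ge2n$ and $\cE_k(s)\ge\rho>0$ for every $k$. In this class the signal determines $N$, because any segmentation into pieces must cut each of $N$ disjoint windows. The lower bounds state that, for an absolute constant $T_0$,
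\begin{equation}\label{eq:lower}
\inf_{\tilde N}\ \sup_{f\in\Theta(s,\,c\psi(s))}\Prob(\tilde N\ne N)\ge\frac13
\qquad\text{for all }1\le s\le d\text{ and }T\ge\max\{T_0,n^2\},
\end{equation}
where the infimum is over all estimators. We number our scenarios after (S1) and (S2).

\subsubsection{Scenario (S3)}

\textbf{(S3) Linear recurrences.} Fix integers $p,q\ge0$ with $p+q\ge1$. A piece is a sequence whose $q$th differences $y_t$ satisfy $w_0y_t+\cdots+w_py_{t+p}=0$, for some $w\ne0$ and all available $t$.

Every polynomial of degree less than $q$ plus a sum of $p$ exponentials is a piece. The case $p=0$ gives piecewise polynomials, and $(p,q)=(1,0)$ gives piecewise exponentials. We take $V_j$ to be the data of component $j$ in the window. The matrix $H(v)$ is the Hankel matrix with rows $(y_t,\ldots,y_{t+p})$, formed from the $q$th differences of $v$, and the certificate is \eqref{eq:det}.

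\begin{theorem}\label{thm:rec}
In Scenario (S3), let $n\ge p+q+1$ and $\psi=\psi_{2p+2}(\cdot,d)$. There are positive constants $C$ and $c$, depending only on $n$, $p$ and $q$, such that UID satisfies \eqref{eq:upper} under (A), and \eqref{eq:lower} holds.
\end{theorem}

For $s\le\sqrt{d\lambda}$ the boundary has the same order as $\psi_2$, so unknown rates cost only a constant factor for sparse changes. For larger $s$ it has order
\[
s^{p/(p+1)}(d\lambda)^{1/(2p+2)},
\]
which keeps growing with $s$, whereas $\psi_2$ levels off at $\sqrt{d\lambda}$. Each unknown rate raises the exponent, while the degree of the polynomial part has no effect on it. The lower bound does not rely on extreme rates. Its proof uses growth factors in an arbitrarily short interval around $1$.

\subsubsection{Scenarios (S4) and (S5)}

\textbf{(S4) Positive exponentials.} Fix $B>0$. A piece is $ax^t$ with $a\ge0$ and $|\log x|\le B/n$.

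\noindent\textbf{(S5) Changes in the growth rate.} As in (S4), but the signal is positive and continuous: the ratio $f_{t,j}/f_{t-1,j}$ equals a constant $x_{k,j}$ for all $t\ge2$ in $(r_{k-1},r_k]$.

Let $h=\lfloor n/3\rfloor$. The vector $V_j$ consists of the six block sums $h^{-1/2}\sum_{t=1}^hX_{b+(i-1)h+t,\,j}$, indexed by $i=-2,\ldots,3$. The matrix $H(v)$ has rows $(v_i,v_{i+1})$, where subscripts now denote coordinates. The certificate is
\begin{equation}\label{eq:cert}
P_y(v)=P_y^{\det}(v)+\frac{Q_\kappa(v)}{(1+\|y\|)^\kappa},
\end{equation}
with $\kappa=3$ in (S4) and $\kappa=2$ in (S5), where
\begin{align*}
Q_3(v)&=v_0^3-2v_{-1}v_0v_1+v_{-2}v_1^2+v_1^3-2v_0v_1v_2+v_0^2v_3,\\
Q_2(v)&=v_0v_1-2v_{-1}v_2+v_{-2}v_3 .
\end{align*}

\begin{theorem}\label{thm:pos}
Let $n\ge3$. Take $\psi=\psi_3(\cdot,d)$ in Scenario (S4) and $\psi=\psi_2(\cdot,d)$ in Scenario (S5). Then UID satisfies \eqref{eq:upper} under (A), with $C$ depending only on $B$. The lower bound \eqref{eq:lower} holds with $c>0$ depending only on $B$ and $n$ in (S4), and only on $B$ in (S5).
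\end{theorem}

The proof shows that in (S5) the energy $E_{k,j}$ has the order of $n^3f_{r_k,j}^2\log^2(x_{k+1,j}/x_{k,j})$. A change in growth rate is thus exactly as easy to detect as a change in a linear slope, even when no single rate can be estimated. When changes are frequent, a shift in level is polynomially harder.

\subsubsection{Scenario (S6)}

\textbf{(S6) Sinusoids.} A piece is $a\cos(\omega t+\phi)$ with arbitrary real $a$, $\omega$ and $\phi$.

Let $h=\lfloor n/4\rfloor$, and let $\varphi_1,\ldots,\varphi_h$ be the real orthonormal Fourier basis of $\R^h$. Each component $j$ and each basis vector $\varphi_\nu$ give one vector with the eight entries $\sum_{t=1}^h\varphi_\nu(t)X_{b+(i-1)h+t,\,j}$, $i=-3,\ldots,4$. Hence $d'=hd$. The matrix $H(v)$ has rows $(v_{i-1}+v_{i+1},\,v_i)$, $i=-2,\ldots,3$, and the certificate is \eqref{eq:det}.

\begin{theorem}\label{thm:osc}
In Scenario (S6), let $n\ge32$ and $\psi=\psi_4(\cdot,nd)$. There are absolute positive constants $C$ and $c$ such that UID satisfies \eqref{eq:upper} under (A), and \eqref{eq:lower} holds.
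\end{theorem}

The failure of the square-root law is therefore not confined to short segments. For a dense change the boundary has order $d^{3/4}(n\lambda)^{1/4}$ if $d\ge n\lambda$, and $d\log(en\lambda/d)+\lambda$ otherwise. In particular, the required energy per component cannot tend to zero until $d$ exceeds $n\lambda$ in order of magnitude.

\section{Practicalities and variants}
\label{sec:prac}

\subsection{Mean-dominant norms}

The direct extension of MID to piecewise exponentials would aggregate likelihood-ratio contrasts. Take (S3) with $(p,q)=(1,0)$. For the data $X=(X^-,X^+)$ of one component in the two halves of a window, this contrast is
\[
\Lambda(X)=\left\{\dist^2(X,\cF_{2n})-\dist^2(X^-,\cF_n)-\dist^2(X^+,\cF_n)\right\}^{1/2}.
\]
For constant pieces, the same formula gives the absolute CUSUM statistic. Write $\Lambda_j$ for its value in component $j$.

\begin{theorem}\label{thm:norm}
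There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $d\ge3$. Let $L:[0,\infty)^d\to\R$ be a Borel function that is non-decreasing in each argument. Suppose that $\Prob\{L(\Lambda_1,\ldots,\Lambda_d)>\zeta\}\le\alpha$ whenever every component is a single exponential $ax^t$ with $a,x>0$. Then there is a positive signal, with a change of total energy at least $d/(10\log d)$ at the centre of the window, for which
\[
\Prob\{L(\Lambda_1,\ldots,\Lambda_d)>\zeta\}\le\alpha+2/d .
\]
\end{theorem}

This covers $L_2$, $L_\infty$ and every other monotone rule, with any valid threshold, applied at the true location of the change. For fixed $n$ and $T$, the test \eqref{eq:test} needs energy of order only $d^{3/4}$ in the same scenario. The loss comes from the contrast, whose null law depends on the unknown parameters, and no choice of monotone norm repairs it.

\subsection{Choice of parameter values}

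The thresholds in \eqref{eq:test} are explicit, so no calibration by simulation is needed. The half-width may be any admissible $n\le\delta_T/2$ for which (A) holds, and a smaller $n$ gives a smaller location error. For fixed $n$ and a fixed structure, UID evaluates $O(Td\log 2d)$ expressions of fixed size. The auxiliary noise can be removed by averaging each $U_j^{(l)}$ over $W_j$ and $W_j'$. This preserves its mean and its bound and does not increase its second moment, which is all that the proofs use.

The construction also covers (S1) and (S2). Let $V_j$ be the signed contrast of MID at the centre of the window, so that $m=1$, and let $H(v)=v$. At a change-point $D(v_j)^2=E_{k,j}$, so Proposition~\ref{prop:upper} gives \eqref{eq:upper} under (A) with $\psi=\psi_2(\cdot,d)$ and an absolute constant.

\section{Conclusion}
\label{sec:conc}

Isolation carries over from linear to nonlinear structures, but the gain from pooling does not. In each scenario studied here, the gain is governed by one integer $\kappa$, which is the lowest degree at which polynomial identities of the structure separate changes from their absence. Propositions~\ref{prop:upper} and~\ref{prop:lower} are stated in general terms and can be applied to other structures.

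The results have limits. The noise is Gaussian, independent and of known variance. The constants, including $n_0$, are large and have not been optimised, and we report no numerical study. In the lower bounds for (S3), (S4) and (S6), the change that cannot be detected affects at most $s$ components, but its neighbours affect all of them. Finally, the boundaries for (S3) and (S4) are sharp only for fixed $n$. Differences of order about $\log d$ almost annihilate slowly varying exponentials, so we do not expect the polynomial penalty for real rates to persist when $n\gg\log d$. We leave that transition open. Theorem~\ref{thm:osc} shows that for oscillations the penalty does persist.

\appendix

\section{A general upper bound}

In the proofs, the positive constants $c$ and $C$ may change from line to line.

\begin{proposition}\label{prop:upper}
Suppose that UID uses a certificate of order $\kappa\ge2$. There is a constant $C_0=C_0(m,\kappa,\Gamma)$ with the following properties.
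\begin{itemize}
\item[(i)] If every $v_j$ lies in $\cM$, the candidate is flagged with probability at most $3T^{-3}$.
\item[(ii)] If every $v_j$ lies in $\cK$, and $\sum_{j\in S}D(v_j)^2\ge C_0\psi_\kappa(|S|,d')$ for some non-empty $S$, the candidate is flagged with probability at least $1-T^{-3}$.
\item[(iii)] If $\delta_T\ge2n$, (i) applies to every window inside a segment, and (ii) applies at every change-point, then \eqref{eq:upper} holds.
\end{itemize}
\end{proposition}

\begin{proof}
Write $d$ for $d'$ and $D_j$ for $D(v_j)$. Constants depend only on $m$, $\kappa$ and $\Gamma$.

\step{1} We show that, for $Y'\sim N(v,2I_m)$ and fixed $y$,
\begin{equation}\label{eq:unb}
\E\,u(y,Y')=c_02^{-m/2}e^{-\|v-y\|^2/8}P_y(v).
\end{equation}
The density of $Y'$ times $e^{-\|y'-y\|^2/4}$ equals $2^{-m/2}e^{-\|v-y\|^2/8}$ times the density of $N((v+y)/2,I_m)$. Under the latter law, $2y'-y$ is distributed as $v+2G'$ with $G'$ standard normal. Each coordinate of $G'+{\rm i}G$ is rotation invariant in the complex plane, so its positive powers have mean zero. Hence $\E P_y(v+2G'+2{\rm i}G)=P_y(v)$, which proves \eqref{eq:unb}.

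\step{2} We compute means and second moments. The vectors $V_j'$ and $V_j''$ are independent $N(v_j,2I_m)$. The second argument of $u$ in $U_j^{(l)}$ is $N(v_j/\tau_l,2I_m)$ and is independent of $V_j'$. Condition on $V_j'$ and use \eqref{eq:unb} and (C2). The mean $\mu_j^{(l)}=\E U_j^{(l)}$ is then zero for $v_j\in\cM$. For $v_j\in\cK$ the conditional mean is non-negative, and (C3) on the event $\|V_j'-v_j\|\le1$ gives
\begin{equation}\label{eq:mean0}
\mu_j^{(0)}\ge c\min\{D_j,1\}^\kappa .
\end{equation}
Let $l\ge1$ and $\pi_j=\Prob\{D(V_j')\ge\tau_l\}$. Since $\E e^{\|G\|^2/4}=2^{m/2}$,
\[
\Prob(\|V_j'-v_j\|>\tau_l/2)\le2^{m/2}e^{-\tau_l^2/32}\le e^{-2l}.
\]
If $D(V_j')\ge\tau_l$ and $\|V_j'-v_j\|\le\tau_l/2$, then $D(v_j/\tau_l)\ge1/2$, so by (C3) the conditional mean is at least $c$. Thus $\mu_j^{(l)}\ge c(\pi_j-e^{-2l})$. Also $\E(U_j^{(l)})^2\le\pi_j$, and $\pi_j\ge1-e^{-2l}$ if $D_j\ge2\tau_l$. Therefore, for $v_j\in\cK$,
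\begin{equation}\label{eq:meanl}
\E(U_j^{(l)})^2\le e^{-2l}+C\mu_j^{(l)},\qquad\text{and}\qquad \mu_j^{(l)}\ge c\ \text{ if }D_j\ge2\tau_l .
\end{equation}

\step{3} We prove (i). For $l=0$, Hoeffding's inequality bounds the probability of exceeding the threshold by $T^{-3}$. For $1\le l\le l^*$ we have $\lambda\le e^{-l}\sqrt{d\lambda}$. By Bernstein's inequality and \eqref{eq:meanl}, outside an event of probability $e^{-l}T^{-3}$,
\[
\sum_jU_j^{(l)}\le\sqrt{2de^{-2l}(3+l)\lambda}+2(3+l)\lambda\le3(3+l)e^{-l}\sqrt{d\lambda}\le9e^{-l/2}\sqrt{d\lambda}.
\]
Next, let $Z_j=V_j-v_j$. We have
\[
\E\exp\{(\|Z_j\|^2-\tau_*^2)_+/4\}\le1+2^{m/2}e^{-\tau_*^2/4}\le1+e^{-2(l^*+1)}\le1+\lambda/d ,
\]
and so
\begin{equation}\label{eq:noise}
\Prob\Big\{\sum_j(\|Z_j\|^2-\tau_*^2)_+>16\lambda\Big\}\le T^{-3}.
\end{equation}
For $v_j\in\cM$ we have $D(V_j)\le\|Z_j\|$. Summing the error probabilities gives (i).

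\step{4} Let every $v_j$ lie in $\cK$. For a large enough $C_1$, each of the following conditions implies that the candidate is flagged with probability at least $1-T^{-3}$:
\begin{itemize}
\item[(a)] $\sum_j\min\{D_j,1\}^\kappa\ge C_1\sqrt{d\lambda}$;
\item[(b)] $\#\{j:D_j\ge2\tau_l\}\ge C_1e^{-l/2}\sqrt{d\lambda}$ for some $1\le l\le l^*$;
\item[(c)] $\sum_j(D_j^2-4\tau_*^2)_+>64\lambda$.
\end{itemize}
For (a), use \eqref{eq:mean0} and Hoeffding's inequality. For (b), put $\mu=\sum_j\mu_j^{(l)}$, which is at least $cC_1e^{-l/2}\sqrt{d\lambda}$. By Bernstein's inequality and \eqref{eq:meanl}, with probability at least $1-T^{-3}$,
\[
\sum_jU_j^{(l)}\ge\mu-\sqrt{6\lambda(de^{-2l}+C\mu)}-6\lambda\ge\mu/2-Ce^{-l}\sqrt{d\lambda},
\]
and this exceeds the threshold. For (c), use \eqref{eq:noise} and
\[
(D_j^2-4\tau_*^2)_+\le2\{D(V_j)^2-\tau_*^2\}_++2(\|Z_j\|^2-\tau_*^2)_+ .
\]

\step{5} Suppose that (a), (b) and (c) all fail. Let $|S|=s$ and $x=\sqrt{d\lambda}/s$. Write
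\[
\sum_{j\in S}D_j^2=\int_0^\infty\#\{j\in S:D_j^2\ge t\}\,dt,
\]
and split the integral at $1,4\tau_1^2,\ldots,4\tau_*^2$. By H\"older's inequality and the failure of (a), the first part is at most $Cs\min\{1,x^{2/\kappa}\}$. By the failure of (a) and (b), the middle parts contribute at most
\[
C\sum_{l\ge0}\min\{s,\,C_1e^{-l/2}\sqrt{d\lambda}\}\le Cs\log(1+x)\le Cs\log(1+x^{2/\kappa}).
\]
The last part is at most $64\lambda$. The total is at most $C\psi_\kappa(s,d)$, and (ii) follows for $C_0>C$.

\step{6} By a union bound, with probability at least $1-3/T^2$ every change-point is flagged and no window inside a segment is flagged. On this event, suppose that the scan resumes at a point of $[r_{k-1}+n,r_k]$, as it does initially for $k=1$. From there, no $b\le r_k-n$ is flagged, while $r_k$ is. Hence $r_k-n<\hat r_k\le r_k$, and the scan next resumes at $\hat r_k+2n\in[r_k+n,r_{k+1}]$. After $\hat r_N$, all remaining windows lie inside the last segment. This proves (iii).
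\end{proof}

\begin{lemma}\label{lem:det}
The family \eqref{eq:det} is a certificate of order $2p+2$ for $\cK=\R^m$. More precisely, let $\sigma_1\ge\cdots\ge\sigma_{p+1}=D(v)$ be the singular values of $H(v)$. Then, for $\|v-y\|\le1$,
\begin{equation}\label{eq:sv}
8^{-p-1}\prod_i\min\{\sigma_i,1\}^2\le P_y^{\det}(v)\le2^{p+1}.
\end{equation}
\end{lemma}

\begin{proof}
We have $P_y^{\det}(v)=\prod_i\sigma_i^2/(1+\tilde\sigma_i^2)$, where the $\tilde\sigma_i$ are the singular values of $H(y)$. This gives (C2). If $\|v-y\|\le1$, then $|\sigma_i-\tilde\sigma_i|\le1$ by Weyl's inequality. Hence $\sigma_i^2\le2(1+\tilde\sigma_i^2)$ and $1+\tilde\sigma_i^2\le8\max\{\sigma_i,1\}^2$. This proves \eqref{eq:sv}, and with it (C1) and (C3).
\end{proof}

\section{A general lower bound}

The energy of a vector in $\R^{4n}$ will mean the squared distance of its central $2n$ entries from $\cF_{2n}$. Let $g\in\R^{4n}$ be the unit vector that is zero on the first half and constant and positive on the second. For a measure $\pi$, write $\mathsf m_k(\pi)=\int v^{\otimes k}\pi(dv)$.

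\begin{proposition}\label{prop:lower}
Let $\kappa\ge2$, $1\le J\le T$ and $0<\eta\le1$. Suppose that each $\cF_m$ is a cone containing the non-negative constant sequences, and that $g$ and its reversal have energy at least $\eta$. Let $\pi_0$ and $\pi_1$ be probability measures on the unit ball of $\R^{4n}$, carried by $\cF_{4n}$ and $\cF_{2n}\times\cF_{2n}$ respectively, such that:
\begin{itemize}
\item[(B1)] $\mathsf m_k(\pi_0)=\mathsf m_k(\pi_1)$ for $k<\kappa$;
\item[(B2)] $\|\mathsf m_k(\pi_i)\|^2\le1/J$ for $k\ge\kappa$ and $i=0,1$, which is automatic for $J=1$;
\item[(B3)] with $\pi_1$-probability at least $\eta$, the energy is at least $\eta$.
\end{itemize}
Then \eqref{eq:lower} holds with $\psi=\psi_\kappa(\cdot,Jd)$ and with $c$ depending only on $\eta$.
\end{proposition}

\begin{proof}
Put $z=(\sqrt{Jd\lambda}/s)^{2/\kappa}$ and $R^2=\log(1+z)$.

\step{1} We bound a divergence for one component. Let $\tilde\pi_i$ be the equal mixture of the point mass at $0$ and $\pi_i$ dilated by $R$. Let $\ell_i$ be the density of $\tilde\pi_i*N(0,I)$ with respect to $N(0,I)$, so that $\ell_0\ge1/2$. The likelihood ratios of $N(v,I)$ and $N(v',I)$ have inner product $e^{\langle v,v'\rangle}$ under $N(0,I)$. Expanding this exponential gives
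\begin{equation}\label{eq:chi}
\chi^2:=\E\frac{(\ell_1-\ell_0)^2}{\ell_0}
\le2\sum_{k\ge\kappa}\frac{R^{2k}}{4\,k!}\|\mathsf m_k(\pi_1)-\mathsf m_k(\pi_0)\|^2
\le\frac{R^{2\kappa}e^{R^2}}{J}\le\frac{z^\kappa}{J}=\frac{d\lambda}{s^2}.
\end{equation}
The last inequality uses $\kappa\ge2$ and $\log(1+z)\le z/\sqrt{1+z}$.

\step{2} We build two hypotheses. For large $T$, place $K=\lfloor(T-2n)/(6n)\rfloor\ge\sqrt T/8$ blocks of length $4n$ on the time axis, separated and flanked by buffers of length at least $2n$. On the buffers, every component equals a constant $A$. The signals on the blocks will be bounded, and steps have positive energy. We can therefore choose $A$ so that all $2K$ block boundaries have energy as large as required.

Under $H_0$, each component on each block is drawn independently from $\tilde\pi_0$, so $N=2K$. Under $H_1$, one block is chosen uniformly. In that block, each component is independently drawn from $\tilde\pi_1$ with probability $s/(2d)$, and from $\tilde\pi_0$ otherwise. The other blocks are as under $H_0$. The likelihood ratio of $H_1$ to $H_0$ is an average of $K$ terms that are independent with mean one under $H_0$. By \eqref{eq:chi}, its variance is at most
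\[
K^{-1}\left(1+\frac{s^2\chi^2}{4d^2}\right)^d\le K^{-1}e^{\lambda/4}\le8T^{-1/4}.
\]
The total variation distance is thus at most $0.1$ for $T\ge T_0$.

Let $s\ge180/\eta$. Under $H_1$, the number of components drawn from $\tilde\pi_1$ is binomial with mean $s/2$. The number with energy at least $\eta R^2$ is binomial with mean at least $\eta s/4$. By Chebyshev's inequality, with probability at least $0.9$ the first number is at most $s$ and the second is at least $\eta s/8$. The signal then lies in $\Theta(s,\eta^2sR^2/8)$ and has $N=2K+1$. If an estimator has maximal error probability $\beta$ over this class, then
\[
1-\beta\le\Prob_{H_0}(\tilde N=2K)\le\Prob_{H_1}(\tilde N=2K)+0.1\le\beta+0.2 ,
\]
so $\beta\ge0.4$.

\step{3} For any $s$, use the same layout with zero signal on the blocks under $H_0$. Under $H_1$, put $ag$ in one uniformly chosen block and component, where $a^2=\frac14\log(dT)$. The variance of the likelihood ratio is at most $e^{a^2}/(dK)\le8T^{-1/4}$. Hence $\beta\ge0.4$ over $\Theta(s,\eta a^2)$.

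Finally, $\psi_\kappa(s,Jd)=sR^2+\lambda$, and this is at most $C(\eta)\log(dT)$ when $s<180/\eta$. Taking the better of Steps 2 and 3 completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:rec}}
\label{app:rec}

Fix $\varepsilon>0$. For $x\in[e^{-\varepsilon},e^\varepsilon]$, let $e_x=(x^t)_{t=1}^{4n}$, and write $e_x=e_x^-+e_x^+$ for its parts supported on the first and the second half. The vectors $e_x$ span $\R^{4n}$, by the Vandermonde determinant. Let $F_p$ be the set of linear combinations of at most $p$ of them, with $F_0=\{0\}$, and put
\[
G_1=\{ae_x^-+be_x^+:a,b\in\R,\ |\log x|\le\varepsilon\},\qquad G_p=G_1+F_{p-1}\supset F_p .
\]
Let $F_1^+$ and $G_1^+$ be the subsets of $F_1$ and $G_1$ with non-negative coefficients.

\begin{lemma}\label{lem:alg}
(i) A polynomial of degree at most $2$ that vanishes on $F_1^+$ and is non-negative on $G_1^+$ vanishes on $G_1$.

(ii) For $p\ge1$, a polynomial of degree at most $2p+1$ that vanishes on $F_p$ and is non-negative on $G_p$ vanishes on $G_p$.
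\end{lemma}

\begin{proof}
If a polynomial vanishes on a cone, so do its homogeneous parts.

(i) The constant and linear parts vanish, because the $e_x$ span the space. So the polynomial is a quadratic form $Q$. The form $(a,b)\mapsto Q(ae_x^-+be_x^+)$ has a local minimum, equal to zero, at $(1,1)$. It is therefore a multiple of $(a-b)^2$, and in particular $Q(e_x^-)=Q(e_x^+)$. As polynomials in $x$, the left side contains only powers up to $4n$ and the right side only powers from $4n+2$. They agree on an interval, so both are zero. Hence $Q=0$ on $G_1$.

(ii) It is enough to treat homogeneous polynomials. Indeed, the highest homogeneous part that is not identically zero on $G_p$ would be non-negative there. Since $G_p=-G_p$, forms of odd degree vanish on $G_p$, and so (i) settles the case $p=1$.

Let $p\ge2$, and let $Q$ be a form of degree $k$, with $1\le k\le2p+1$, that satisfies the assumptions. Fix $x$ and expand
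\[
Q(v+ae_x)=\sum_{l=0}^ka^lQ_l(v),
\]
where $Q_l$ is a form of degree $k-l$. For $v\in F_{p-1}$ the left side is zero for all $a$, so every $Q_l$ vanishes on $F_{p-1}$. For $v\in G_{p-1}$ the left side is non-negative for all real $a$.

Suppose that some $Q_l$ with $l\ge1$ is not identically zero on $G_{p-1}$, and take the largest such $l$. Letting $a\to\pm\infty$ shows that $l$ is even and that $Q_l\ge0$ on $G_{p-1}$. The degree of $Q_l$ is then at most $2p-1$. By induction $Q_l$ vanishes on $G_{p-1}$, which is a contradiction.

Thus $Q(v+ae_x)=Q(v)$ for all $v\in G_{p-1}$, all $a$ and all $x$. As the $e_x$ span the space, $\nabla Q(v)=0$. Euler's identity $kQ(v)=\langle v,\nabla Q(v)\rangle$ gives $Q(v)=0$. Hence $Q=0$ on $G_{p-1}+F_1=G_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
Constants depend on $n$, $p$ and $q$.

\step{1} We prove the upper bound. Write $H(v)w=A_wv$. The rows of $A_w$ are successive shifts of a filter of length $p+q+1$, and this filter is non-zero when $w\ne0$. Hence $A_w$ has full row rank. By compactness, its smallest singular value is at least $c$ for all unit $w$. Since $\ker A_w\subset\cF_{2n}$, it follows that
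\[
\dist(v,\cF_{2n})\le C\min_{\|w\|=1}\|A_wv\|=CD(v).
\]
Also $\cM=\cF_{2n}$. Lemma~\ref{lem:det} and Proposition~\ref{prop:upper} give \eqref{eq:upper}.

\step{2} The step $g$ has positive energy. To see this, place any non-zero filter of length $p+q+1\le n$ so that its last non-zero coefficient meets the first non-zero entry of $g$. The filter fits in the central window, and its output is non-zero. So the central part of $g$ lies outside the closed set $\cF_{2n}$. The same holds for the reversal of $g$.

\step{3} We construct the measures for Proposition~\ref{prop:lower}, with $\kappa=2p+2$ and $J=1$. If $p=0$, let $\pi_0$ be the point mass at $0$ and let $\pi_1$ be uniform on $\{g,-g\}$.

Let $p\ge1$, and take $\varepsilon=1$, although any positive value would do. Let $\Phi(v)$ be the vector of all monomials in $v$ of degrees $1,\ldots,\kappa-1$. Consider the convex cone
\[
\mathcal C=\operatorname{span}\Phi(F_p)+\{\text{finite non-negative combinations of }\Phi(G_p)\}.
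\]
A linear functional that is non-negative on $\mathcal C$ corresponds to a polynomial as in Lemma~\ref{lem:alg}(ii), so it vanishes on $\mathcal C$. If $\mathcal C$ were not a linear subspace, then $0$ would not lie in its relative interior. A supporting hyperplane at $0$ would then give a functional that is non-negative on $\mathcal C$ and not identically zero there. Hence $\mathcal C$ is a subspace.

Since $g\in G_p$, we conclude that $-\Phi(g)\in\mathcal C$. This gives a finite identity
\[
\Phi(g)+\sum_ia_i\Phi(g_i)=\sum_ib_i\Phi(f_i),\qquad a_i\ge0,\quad g_i\in G_p,\quad f_i\in F_p .
\]
Terms with $b_i<0$ can be moved to the left, because $F_p\subset G_p$. Multiply both sides by a small constant, and add mass at $0$ to make each a probability measure. Finally, dilate both measures by a common factor so that they lie in the unit ball. We obtain $\pi_0$ on $F_p$ and $\pi_1$ on $G_p$ that satisfy (B1), and $\pi_1$ charges a positive multiple of $g$. By Step 2, all conditions of Proposition~\ref{prop:lower} hold for some $\eta>0$, and \eqref{eq:lower} follows.
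\end{proof}

\section{Proof of Theorem \ref{thm:pos}}

\begin{proof}
Constants depend only on $B$ unless stated otherwise. Put the change-point at $0$ and consider one component, with energy $E$. Let $f^-$ and $f^+$ be its two pieces, extended to all $t$. Write $x_\pm$ for their growth factors and $\xi_\pm=x_\pm^h\in[e^{-B},e^B]$. The block sums satisfy $v_{-i}=\xi_-^{-i}v_0$ and $v_{1+i}=\xi_+^iv_1$ for $i=0,1,2$, with $v_0,v_1\ge0$. Let $\cK$ be the union of $\cM$ and the set of all such vectors that arise in the scenario at hand. We may assume that $v\ne0$. Put
\[
\alpha=|v_1-\xi_-v_0|,\qquad\beta=|v_1-\xi_+v_0|,\qquad\text{so that}\quad v_0|\xi_+-\xi_-|\le\alpha+\beta .
\]

\step{1} We show that
\begin{equation}\label{eq:equiv}
D(v)^2\le E\le C(\alpha+\beta)^2\le CD(v)^2 .
\end{equation}
The first inequality holds because taking block sums is a contraction that maps pieces into $\cM$.

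For the second, let $\gamma_x(t)=\sqrt h\,x^t/\sum_{t'=1}^hx^{t'}$ for $1\le t\le n$. On this range, $f^-=\xi_-v_0\gamma_{x_-}$ and $f^+=v_1\gamma_{x_+}$. We have $\|\gamma_x\|\le C$. Differentiating in $\log x$ gives $\|\gamma_{x_+}-\gamma_{x_-}\|\le Cn|\log(x_+/x_-)|\le C|\xi_+-\xi_-|$. Therefore
\[
E\le\sum_{t=1}^n(f_t^+-f_t^-)^2\le C(\alpha+v_0|\xi_+-\xi_-|)^2\le C(\alpha+\beta)^2 .
\]

For the third, note that $\|v\|$ and $\alpha+\beta$ are both at most $C(v_0+v_1)$. We claim that
\begin{equation}\label{eq:key}
v_0\alpha+v_1\beta\ge c(v_0+v_1)(\alpha+\beta).
\end{equation}
This is clear if $\frac12e^{-B}v_0\le v_1\le2e^Bv_0$. Below this range, both $v_0$ and $\alpha$ are at least $c(v_0+v_1)$. Above it, both $v_1$ and $\beta$ are. So \eqref{eq:key} holds in every case. Up to the scaling of $H$, two of the $2\times2$ minors of $H(v)$ have absolute values $|v_{-1}v_1-v_0^2|=v_0\alpha/\xi_-$ and $|v_0v_2-v_1^2|=v_1\beta$. Every such minor is at most $\sigma_1\sigma_2\le\|v\|D(v)$ in absolute value. With \eqref{eq:key}, this gives $\alpha+\beta\le CD(v)$.

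\step{2} We show that $Q_\kappa(v)\ge cD(v)^\kappa$. In (S4), the Cauchy--Schwarz inequality and \eqref{eq:key} give
\[
Q_3(v)=v_0\alpha^2/\xi_-^2+v_1\beta^2\ge c\,\frac{(v_0\alpha+v_1\beta)^2}{v_0+v_1}\ge c(\alpha+\beta)^3\ge cD(v)^3 .
\]
In (S5) we have $f_t^\pm=ax_\pm^t$ with a common $a>0$. Hence $v_0\asymp v_1\asymp a\sqrt n$. Put $\Delta=a\log(x_+/x_-)$. Then
\[
Q_2(v)=v_0v_1(1-\xi_+/\xi_-)^2\asymp n^3\Delta^2 .
\]
Moreover, $E\le\sum_{t=1}^na^2(x_+^t-x_-^t)^2\le Cn^3\Delta^2$, while \eqref{eq:equiv} gives $E\ge cv_0^2(\xi_+-\xi_-)^2\ge cn^3\Delta^2$. So, in (S5),
\begin{equation}\label{eq:slope}
Q_2(v)\asymp D(v)^2\asymp E\asymp n^3\Delta^2 .
\end{equation}

\step{3} We check that \eqref{eq:cert} is a certificate of order $\kappa$. Condition (C1) is immediate. The set $\cM$ is the closure of the geometric sequences, on which $Q_2$ and $Q_3$ vanish. With Step 2, this gives (C2). Let $v\in\cK$ and $\|v-y\|\le1$. If $\|v\|\ge1$, then $\sigma_1\ge c$, and \eqref{eq:sv} gives $P_y(v)\ge c\min\{D(v),1\}^2$. If $\|v\|<1$, then $P_y(v)\ge3^{-\kappa}Q_\kappa(v)\ge cD(v)^\kappa$. Hence (C3) holds. Proposition~\ref{prop:upper} with $m=6$, together with \eqref{eq:equiv}, proves both upper bounds.

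\step{4} For the lower bound in (S4), the step $g$ and its reversal have positive energy by \eqref{eq:equiv}. Repeat Step 3 of the proof of Theorem~\ref{thm:rec} with $\kappa=3$, $\varepsilon=B/n$ and the sets $F_1^+\subset G_1^+$, using Lemma~\ref{lem:alg}(i). The resulting $\eta$ depends on $B$ and $n$.

For (S5), run the proof of Proposition~\ref{prop:lower} with $\kappa=2$, $J=1$ and zero buffers. Replace the step $g$ by the unit vector proportional to the tent $(\min\{t,4n-t\})_{t=1}^{4n}$. Let $\pi_0$ be the point mass at $0$, and let $\pi_1$ be uniform on $\{g,-g\}$. The bounds on the total variation distance are unchanged. Now replace each of the finitely many resulting signals $f$ by $A\exp(f/A)$, which belongs to (S5) for large $A$. Since $A\exp(f/A)-A\to f$ as $A\to\infty$, the total variation distances converge to their previous values.

Under $H_0$ there is now no change-point. Under $H_1$ there are three, at the ends and the middle of the chosen block, provided that some component carries a tent. By \eqref{eq:slope}, a tent of norm $R$ has energy at least $cR^2$ at each of them. The conclusion follows as before, with $N=0$ and $N=3$ in place of $2K$ and $2K+1$.
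\end{proof}

\section{Proof of Theorem \ref{thm:osc}}

\begin{proof}
All constants are absolute. Put the change-point at $0$ and consider one component, with energy $E$. Let $f^\pm$ be its two sinusoids, extended to all $t$, with frequencies $\omega_\pm$, and let $y=f^+-f^-$. Write $v^{(\nu)}\in\R^8$ for the mean vector that belongs to $\varphi_\nu$. A sinusoid satisfies $f_{t-h}+f_{t+h}=2\cos(\omega h)f_t$. Its block coefficients therefore satisfy
\begin{equation}\label{eq:cheb}
v_{i-1}+v_{i+1}=2\cos(\omega h)v_i ,
\end{equation}
and they lie in $\cM$. The main task is to prove that
\begin{equation}\label{eq:osc}
\max_\nu D(v^{(\nu)})^2\le E\le\sum_{t=1}^ny_t^2\le C\max_\nu D(v^{(\nu)})^2 .
\end{equation}
The first inequality holds because $f\mapsto v^{(\nu)}$ is a contraction, and the second by comparison with $f^-$. Steps 1 and 2 prove the third.

\step{1} Fix $\nu$, and let $v^\pm$ be the block coefficients of $f^\pm$. Then $v=v^{(\nu)}$ has $v_i=v_i^-$ for $i\le0$ and $v_i=v_i^+$ for $i\ge1$. For a unit vector $(w_0,w_1)$, put
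\[
\rho_i=w_0(v_{i-1}+v_{i+1})+w_1v_i,\qquad\gamma_\pm=2w_0\cos(\omega_\pm h)+w_1 .
\]
By \eqref{eq:cheb}, we have $\rho_i=\gamma_-v_i^-$ for $i=-2,-1$ and $\rho_i=\gamma_+v_i^+$ for $i=2,3$. Also,
\[
w_0(v_1^+-v_1^-)=\rho_0-\gamma_-v_0^-=\rho_0-2\cos(\omega_-h)\rho_{-1}+\rho_{-2}.
\]
If $|w_0|\ge1/4$, this gives $|v_1^+-v_1^-|\le C\|\rho\|$. Otherwise $|\gamma_\pm|\ge0.4$. Then $v_{-2}^-$, $v_{-1}^-$, $v_2^+$ and $v_3^+$ are at most $C\|\rho\|$ in absolute value, and by \eqref{eq:cheb} so are $v_1^\pm$. Minimising over $w$, we obtain
\[
M:=\max_\nu\Big|\sum_{t=1}^h\varphi_\nu(t)y_t\Big|\le C\max_\nu D(v^{(\nu)}).
\]

\step{2} Let $h'=\lfloor h/2\rfloor$. The matrix $(y_{t+t'-1})_{1\le t,t'\le h'}$ has rank at most $4$, because $y$ is a combination of four complex exponentials. It is a submatrix of the $h\times h$ matrix with the same entries and indices reduced modulo $h$ to $\{1,\ldots,h\}$. The singular values of that matrix are the moduli of the discrete Fourier sums of $(y_1,\ldots,y_h)$, which are at most $\sqrt hM$. Comparing Frobenius and operator norms gives
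\[
\sum_{t=1}^{2h'-1}\min\{t,2h'-t\}\,y_t^2\le4hM^2 .
\]
Hence $\sum_{t\in\mathcal J}y_t^2\le CM^2$ for the interval $\mathcal J=\{t:|t-h'|\le h'/2\}$, which has at least $h'$ points.

Let $\ell=\lfloor h'/4\rfloor=\lfloor n/32\rfloor\ge1$, and let $\mathsf S$ be the shift by $\ell$. The sequence $y$ is annihilated by $\prod_\pm\{\mathsf S^2-2\cos(\omega_\pm\ell)\mathsf S+1\}$. The extreme coefficients of this polynomial equal $1$, and the absolute values of all its coefficients sum to at most $16$. So the norm of $y$ on a run of $\ell$ points is at most $15$ times its largest norm on the four preceding runs, and likewise for the four following runs. The interval $\mathcal J$ contains four consecutive runs, and $n\le64\ell$. Therefore $\sum_{t=1}^ny_t^2\le CM^2$, and \eqref{eq:osc} is proved.

\step{3} For the upper bound, select a maximising $\nu$ in \eqref{eq:osc} for each of the $s_k$ components that attain $\cE_k(s_k)$. Apply Lemma~\ref{lem:det} and Proposition~\ref{prop:upper} with $m=8$, $\kappa=4$ and $d'=hd\le nd$.

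\step{4} For the lower bound, let $\pi_0$ be the law of $v_t=(4n)^{-1/2}\cos(\omega t+\phi)$, $1\le t\le4n$, where $\omega$ and $\phi$ are independent and uniform on $[0,2\pi)$. Let $\pi_1$ be obtained by changing the sign of the second half. Both laws are symmetric and have second moment matrix $I/(8n)$. So (B1) holds with $\kappa=4$. For independent $v$ and $v'$ from the same law, and $k\ge2$,
\[
\|\mathsf m_k\|^2=\E\langle v,v'\rangle^k\le\E\langle v,v'\rangle^2=\frac1{16n},
\]
so (B2) holds with $J=n$. By \eqref{eq:osc}, the energy under $\pi_1$ is at least $c\sum_{t=2n+1}^{3n}v_t^2$. This sum is at most $1/4$ and has mean $1/8$, so it is at least $1/16$ with probability at least $1/3$. Hence (B3) holds with an absolute $\eta$. By \eqref{eq:osc} again, $g$ and its reversal have energy at least $c$. Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:norm}}

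\begin{proof}
We compare the limiting laws of $\Lambda$ under one null signal and one alternative.

\step{1} The cone $\cF_m$ is the closure of the geometric sequences. Near $(0,\ldots,0,1)$ it is a smooth surface, with tangent plane spanned by the last two coordinate vectors. Near $(1,\ldots,1)$ it is a smooth surface, with tangent plane equal to the affine sequences. At either point $v$, the distance $\dist(Av+z,\cF_m)$ tends to the distance of $z$ from the tangent plane as $A\to\infty$.

First let every component have signal $(0,\ldots,0,A)$. This is a limit of positive exponentials, so the rejection probability is at most $\alpha$. Let $Z^-$ be the noise in the left half. As $A\to\infty$,
\[
\Lambda\ \longrightarrow\ Y:=\{\|Z^-\|^2-\dist^2(Z^-,\cF_n)\}^{1/2}=\sup_{v\in\cF_n,\ \|v\|=1}|\langle v,Z^-\rangle| .
\]

Next let $\theta=1/(1+2\sqrt{\log d})$. Let every component equal $A$ plus a step at the centre whose distance from the affine sequences is $\theta$. As $A\to\infty$, the total energy tends to $d\theta^2\ge d/(9\log d)$. The contrast $\Lambda$ tends to a variable $\xi$, distributed as the norm of a bivariate normal vector with identity covariance and mean of length $\theta$.

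\step{2} We show that there is an absolute $x_0\ge1$ such that, for all large $n$,
\begin{equation}\label{eq:dom}
\Prob(Y>x)\ge3e^{-x^2/2}\ \text{ for }x\ge x_0,\qquad
\Prob(Y\le x)\le\tfrac12(1-e^{-x^2/2})\ \text{ for }0<x\le x_0 .
\end{equation}
Let $Y_\vartheta$ be the inner product of $Z^-$ with the unit vector proportional to $((\tanh\vartheta)^t)_{t=0}^{n-1}$. Summing geometric series shows that the correlation $\varrho$ of $Y_\vartheta$ and $Y_{\vartheta'}$ tends to $1/\cosh(\vartheta-\vartheta')$ as $n\to\infty$. The convergence, and that of the derivatives, is uniform on compact sets. So, for large $n$,
\[
1-\varrho\ge\tfrac14\min\{(\vartheta-\vartheta')^2,1\}\qquad\text{for }\vartheta,\vartheta'\in[0,100].
\]
Take $\vartheta_i=8i/x$ for $1\le i\le M=\lfloor100x/8\rfloor$, and write $\bar\Phi$ for the normal tail. For $i\ne k$,
\[
\Prob(Y_{\vartheta_i}>x,\,Y_{\vartheta_k}>x)\le\bar\Phi\left(x\sqrt{\frac2{1+\varrho}}\right)\le\bar\Phi(x)e^{-x^2(1-\varrho)/4}\le\bar\Phi(x)\left(e^{-4(i-k)^2}+e^{-x^2/16}\right).
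\]
Bonferroni's inequality gives $\Prob(Y>x)\ge M\bar\Phi(x)(0.98-Me^{-x^2/16})$. As $x\to\infty$, we have $M\bar\Phi(x)e^{x^2/2}\to12.5/\sqrt{2\pi}>4$. This proves the first part of \eqref{eq:dom}, with $x_0$ independent of $n$.

For the second part, fix $k$ values of $\vartheta$ that are far apart. For large $n$, each of the corresponding variables has conditional standard deviation at least $1/2$ given the previous ones. Hence $\Prob(Y\le x)\le\{1-2\bar\Phi(2x)\}^k$. For a large enough absolute $k$, this is at most $\frac12(1-e^{-x^2/2})$ on $(0,x_0]$.

\step{3} For $x_0\le x\le1/\theta$ we have $\Prob(\xi>x)\le e^{-(x-\theta)^2/2}\le3e^{-x^2/2}$. For every $x>0$, the symmetry of the disc gives
\[
\Prob(\xi\le x)\ge e^{-\theta^2/2}(1-e^{-x^2/2})\ge\tfrac12(1-e^{-x^2/2}).
\]
By \eqref{eq:dom}, $\min\{\xi,1/\theta\}$ is stochastically smaller than $Y$. Moreover, $\Prob(\xi>1/\theta)\le d^{-2}$. We can therefore couple $d$ independent copies of each variable so that $\xi_j\le Y_j$ for all $j$, with probability at least $1-1/d$.

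Let $O$ be the interior of $\{L>\zeta\}$ in $[0,\infty)^d$. It is an increasing set. By Step 1 and the portmanteau theorem, $\Prob\{(Y_j)_j\in O\}\le\alpha$. The coupling then gives $\Prob\{(\xi_j)_j\in O\}\le\alpha+1/d$. The boundary of an increasing set meets each line parallel to $(1,\ldots,1)$ at most once, so it has Lebesgue measure zero. Since $(\xi_j)_j$ has a density, the rejection probability under the alternative tends to $\Prob\{(\xi_j)_j\in O\}$ as $A\to\infty$. Any sufficiently large $A$ gives the required signal.
\end{proof}

\end{document}
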